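# Why Does Two-Timescale Gradient Descent Ascent Select Local Minimax Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Netrapalli and Jordan proved that, as the max-player becomes infinitely faster than the min-player, the strict linearly stable points of gradient descent ascent (GDA) become the strict local minimax points, apart from points where the max-player's Hessian is degenerate. Existing proofs track the eigenvalues of a singularly perturbed matrix, or treat stability and instability by separate constructions.

We derive the whole theorem from a two-line computation. Along the linearized flow, the derivative of one explicit quadratic form reduces to a difference of squares. This form is positive definite exactly at strict local minimax points, so it settles both directions at once. No perturbation argument is needed. The proof also gives a closed-form step size ratio beyond which the two notions agree, and this ratio is sharp.

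## 1 Introduction

Gradient descent ascent is the basic first-order method for the problem $\min_{\mathbf x}\max_{\mathbf y} f(\mathbf x,\mathbf y)$. When $f$ is nonconvex-nonconcave, the points that attract it depend on the ratio $\gamma$ of the ascent step size to the descent step size. At a fixed ratio, GDA may be repelled from a locally optimal point, or attracted to a point that is not locally optimal.

The main theorem of Jin et al. (2019, Theorem 28) says that both failures disappear as $\gamma\to\infty$, provided that $\nabla^2_{\mathbf y\mathbf y}f$ is nondegenerate. In this limit, some eigenvalues of the Jacobian tend to zero, and their proof determines the side from which each one approaches. The theorem itself, however, only asks whether a matrix is stable. This suggests a question:

<p align="center"><b>Can the stability of GDA be tied to local minimaxity without locating any eigenvalue?</b></p>

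It can. Complete the square in $\mathbf y$ in the quadratic Taylor polynomial of $f$, and reverse the sign of the completed square. Strict local minimaxity says exactly that the resulting form is positive definite. We show that the same form is nonincreasing along the linearized flow for large $\gamma$, whether or not it is positive definite. Lyapunov's classical argument then finishes the proof.

### 1.1 Our contributions

- We give a short, self-contained proof of the theorem of Jin et al. (2019) under its original hypotheses. The only fact about differential equations that it uses is that a linear system is stable exactly when its solutions tend to zero (see Section 3.1 and Appendix A).

- The proof shows that strict linear stability and strict local minimaxity are equivalent at every single ratio $\gamma>\|\nabla^2_{\mathbf x\mathbf y}f\,(\nabla^2_{\mathbf y\mathbf y}f)^{-1}\|^2$. This threshold does not involve $\nabla^2_{\mathbf x\mathbf x}f$. When $\nabla^2_{\mathbf y\mathbf y}f\prec\mathbf 0$, it is the smallest threshold with that property (see Section 3.2 and Appendix B).

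### 1.2 Related work

**Proofs of the theorem:** Jin et al. (2019) expand the characteristic polynomial of the Jacobian in powers of $1/\gamma$ and apply continuity of roots. They then rescale the variable, factor a block determinant, and apply continuity of roots again, to polynomials whose degree drops in the limit. Chae et al. (2023) extend these eigenvalue asymptotics to degenerate $\nabla^2_{\mathbf y\mathbf y}f$.

The closest earlier work is that of Fiez and Ratliff (2020). They point out that the theorem follows from singular perturbation theory (Kokotović et al., 1986) and reprove it by those methods. They also obtain finite thresholds, using guard maps for stability and a separate argument for instability. The latter already uses an indefinite quadratic form. It is assembled from solutions of two Lyapunov equations, and is combined with an inertia theorem and an estimate of the off-diagonal terms in its derivative. Our form is an explicit one of this kind for which the off-diagonal terms vanish, and it serves for both directions.

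Li et al. (2022) treat the stability direction by a direct spectral analysis. They show that a strict local minimax point is stable for $\gamma>L/\mu$, where $L$ bounds the norms of all Hessian blocks and $\nabla^2_{\mathbf y\mathbf y}f\preceq-\mu\mathbf I$. Their threshold may be smaller or larger than ours.

**Lyapunov functions for GDA:** The form we use has known ancestors. With $\phi(\mathbf x):=\max_{\mathbf y}f(\mathbf x,\mathbf y)$, potentials of the type $\phi+\alpha(\phi-f)$ are standard in convergence proofs when $f(\mathbf x,\cdot)$ is strongly concave or satisfies a Polyak–Łojasiewicz inequality (Yang et al., 2020; Doan, 2022; Lee et al., 2026). For such games, Fiez et al. (2021) also show that stable points are strict local minimax points. The choice $\alpha=1$, which corresponds to ours, appears for example in Li et al. (2026).

Much earlier, Brayton and Moser (1964) wrote the equations of nonlinear circuits as a descent-ascent flow. They proved stability using a modified potential and a norm condition of the same type as ours. What we add is the observation that, for the linearized flow, this potential needs no sign assumption on $\nabla^2_{\mathbf y\mathbf y}f$ and proves the entire characterization by itself.

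## 2 Preliminaries

**Notation.** Throughout, $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ is twice differentiable, so its Hessian is symmetric. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. At the point under discussion we write

$$
\mathbf A:=\nabla^2_{\mathbf x\mathbf x}f,\qquad \mathbf B:=\nabla^2_{\mathbf y\mathbf y}f,\qquad \mathbf C:=\nabla^2_{\mathbf x\mathbf y}f .
$$

When $\mathbf B$ is nondegenerate (that is, invertible), we also write

$$
\mathbf K:=\mathbf C\mathbf B^{-1},\qquad \mathbf S:=\mathbf A-\mathbf C\mathbf B^{-1}\mathbf C^\top .
$$

The notions below are those of Jin et al. (2019).

### 2.1 Local minimax points

**Definition 1.** A stationary point of $f$ is a **strict local minimax point** if $\mathbf B\prec\mathbf 0$ and $\mathbf S\succ\mathbf 0$. The set of these points is denoted by $\mathsf{LocalMinimax}$.

### 2.2 Dynamical systems

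For $\gamma>0$, the $\gamma$-GDA flow is $\dot{\mathbf x}=-\gamma^{-1}\nabla_{\mathbf x}f$, $\dot{\mathbf y}=\nabla_{\mathbf y}f$. Its fixed points are the stationary points of $f$, and its Jacobian is

$$
\mathbf J_\gamma=\begin{pmatrix}-\mathbf A/\gamma&-\mathbf C/\gamma\\ \mathbf C^\top&\mathbf B\end{pmatrix}.
$$

We call a real square matrix *stable* if each of its eigenvalues has negative real part.

**Definition 2.** A stationary point of $f$ is a **strict linearly stable point** of the $\gamma$-GDA flow if $\mathbf J_\gamma$ is stable. The set of these points is denoted by $\gamma\text{-}\mathsf{GDA}$. Its lower and upper limits are

$$
\underline{\infty\text{-}\mathsf{GDA}}:=\bigcup_{\gamma_0>0}\bigcap_{\gamma>\gamma_0}\gamma\text{-}\mathsf{GDA},
\qquad
\overline{\infty\text{-}\mathsf{GDA}}:=\bigcap_{\gamma_0>0}\bigcup_{\gamma>\gamma_0}\gamma\text{-}\mathsf{GDA}.
$$

We use the following textbook consequence of the Jordan normal form.

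**Fact 3.** *A real square matrix $\mathbf J$ is stable if and only if every real solution of $\dot{\mathbf w}=\mathbf J\mathbf w$ tends to $\mathbf 0$ as $t\to\infty$.*

## 3 Main Results

Section 3.1 states the theorem and the finite-ratio equivalence behind it. Section 3.2 discusses the threshold and is not needed for the theorem.

### 3.1 Stable points of GDA

**Theorem 4** (Jin et al., 2019). *Every twice-differentiable $f$ satisfies*

$$
\mathsf{LocalMinimax}\subset\underline{\infty\text{-}\mathsf{GDA}}\subset\overline{\infty\text{-}\mathsf{GDA}}\subset\mathsf{LocalMinimax}\cup\{\text{stationary points with }\mathbf B\text{ degenerate}\}.
$$

We obtain this from a statement about one value of $\gamma$.

**Lemma 5.** *Let $\mathbf A$ and $\mathbf B$ be symmetric, with $\mathbf B$ nondegenerate, and let $\gamma>\|\mathbf K\|^2$. Then $\mathbf J_\gamma$ is stable if and only if $\mathbf B\prec\mathbf 0$ and $\mathbf S\succ\mathbf 0$.*

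The proofs are in Appendix A. To see where they come from, let $(\mathbf u,\mathbf v)$ be a displacement from the stationary point, and let $\mathbf q:=\mathbf C^\top\mathbf u+\mathbf B\mathbf v$ be the max-player's linearized gradient. The quadratic part of $f$ is

$$
F=\tfrac12\mathbf u^\top\mathbf S\mathbf u+\tfrac12\mathbf q^\top\mathbf B^{-1}\mathbf q .
$$

The min-player aims to lower the first term, and the max-player aims to raise the second. Their joint progress is therefore measured by the difference

$$
V=\tfrac12\mathbf u^\top\mathbf S\mathbf u-\tfrac12\mathbf q^\top\mathbf B^{-1}\mathbf q .
$$

If $\mathbf B\prec\mathbf 0$, then $V=2\max_{\mathbf v}F-F$, which is the potential mentioned in Section 1.2. The formula for $V$ still makes sense when that maximum is infinite. This is what lets it rule out points that are not local minimax.

### 3.2 The threshold on the step size ratio

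The threshold in Lemma 5 stays bounded as $\mathbf S$ approaches a singular matrix. In particular, suppose that $\|\mathbf C\|\le\ell$ and $\|\mathbf B^{-1}\|\le1/\mu$ at all stationary points. Then $\gamma\text{-}\mathsf{GDA}=\mathsf{LocalMinimax}$ for every $\gamma>(\ell/\mu)^2$.

The threshold cannot be lowered without information about $\mathbf A$.

**Proposition 6.** *For any $\mathbf B\prec\mathbf 0$, any $\mathbf C$, and any $0<\gamma<\|\mathbf K\|^2$, there is a symmetric $\mathbf A$ such that $\mathbf S\succ\mathbf 0$ and $\mathbf J_\gamma$ has an eigenvalue with positive real part.*

## 4 Conclusions

Once $\gamma>\|\mathbf C\mathbf B^{-1}\|^2$, strict linear stability of GDA and strict local minimaxity both amount to positive definiteness of the same quadratic form. This proves the theorem of Jin et al. (2019) in full and replaces its limit by an explicit threshold. Spectral methods remain useful for finer questions, such as the location of individual eigenvalues or the behavior of GDA when $\mathbf B$ is degenerate.

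## A Proofs for Section 3.1

**Proof of Theorem 4.** By Lemma 5, a strict local minimax point lies in $\gamma\text{-}\mathsf{GDA}$ for all $\gamma>\|\mathbf K\|^2$. This gives the first inclusion. The second holds for any family of sets. For the third, note that a point of $\overline{\infty\text{-}\mathsf{GDA}}$ is stationary and lies in $\gamma\text{-}\mathsf{GDA}$ for arbitrarily large $\gamma$. If $\mathbf B$ is nondegenerate, choose such a $\gamma>\|\mathbf K\|^2$ and apply Lemma 5. ∎

**Proof of Lemma 5.** For $\mathbf w=(\mathbf u,\mathbf v)$, put $\mathbf q:=\mathbf C^\top\mathbf u+\mathbf B\mathbf v$. Since $\mathbf B$ is invertible, $\mathbf w\mapsto(\mathbf u,\mathbf q)$ is a linear change of coordinates. We have $\mathbf A\mathbf u+\mathbf C\mathbf v=\mathbf S\mathbf u+\mathbf K\mathbf q$, so the system $\dot{\mathbf w}=\mathbf J_\gamma\mathbf w$ reads

$$
\dot{\mathbf u}=-\gamma^{-1}(\mathbf S\mathbf u+\mathbf K\mathbf q),\qquad \dot{\mathbf v}=\mathbf q .
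$$

If $\mathbf S\mathbf u=\mathbf 0$ for some $\mathbf u\ne\mathbf 0$, then taking $\mathbf q=\mathbf 0$ gives a nonzero vector in the kernel of $\mathbf J_\gamma$, as Jin et al. also note. Both sides of the equivalence are then false. We may therefore assume that $\mathbf S$ is invertible.

Let $V(\mathbf w):=\tfrac12\mathbf u^\top\mathbf S\mathbf u-\tfrac12\mathbf q^\top\mathbf B^{-1}\mathbf q$. Along any solution,

$$
\begin{aligned}
\dot V&=(\mathbf S\mathbf u)^\top\dot{\mathbf u}-\mathbf q^\top\mathbf B^{-1}(\mathbf C^\top\dot{\mathbf u}+\mathbf B\dot{\mathbf v})
=(\mathbf S\mathbf u-\mathbf K\mathbf q)^\top\dot{\mathbf u}-\|\mathbf q\|^2\\[2pt]
&=-\gamma^{-1}\big(\|\mathbf S\mathbf u\|^2-\|\mathbf K\mathbf q\|^2\big)-\|\mathbf q\|^2\;=:\;-W(\mathbf w).
\end{aligned}
$$

The quadratic form $W$ is positive definite, because $\mathbf S$ is invertible and $\gamma>\|\mathbf K\|^2$. The form $V$ is positive definite exactly when $\mathbf S\succ\mathbf 0$ and $\mathbf B\prec\mathbf 0$. By Fact 3, it remains to check that $V$ is positive definite if and only if all solutions tend to $\mathbf 0$.

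If $V$ is positive definite, then $W\ge cV$ for some $c>0$. Hence $V(\mathbf w(t))\le e^{-ct}V(\mathbf w(0))$, and $\mathbf w(t)\to\mathbf 0$.

Conversely, if all solutions tend to $\mathbf 0$, then every $\mathbf w(0)\neq\mathbf 0$ satisfies

$$
V(\mathbf w(0))=\int_0^\infty W(\mathbf w(t))\,\mathrm dt>0 ,
$$

so $V$ is positive definite. ∎

## B Proofs for Section 3.2

**Proof of Proposition 6.** Take $\mathbf A=\mathbf C\mathbf B^{-1}\mathbf C^\top+\delta\mathbf I$, so that $\mathbf S=\delta\mathbf I$. First let $\delta=0$. Since $\mathbf C^\top=\mathbf B\mathbf K^\top$, the system in the coordinates $(\mathbf u,\mathbf q)$ of Appendix A is block triangular:

$$
\dot{\mathbf u}=-\gamma^{-1}\mathbf K\mathbf q,\qquad
\dot{\mathbf q}=-\mathbf B\mathbf M\mathbf q,\qquad\text{where }\mathbf M:=\gamma^{-1}\mathbf K^\top\mathbf K-\mathbf I .
$$

The symmetric matrix $\mathbf M$ has a positive eigenvalue because $\gamma<\|\mathbf K\|^2$. So does the congruent matrix $(-\mathbf B)^{1/2}\mathbf M(-\mathbf B)^{1/2}$, which is similar to $-\mathbf B\mathbf M$. Thus $\mathbf J_\gamma$ has a positive eigenvalue at $\delta=0$. By continuity of eigenvalues, it has an eigenvalue with positive real part for all small $\delta>0$, and for these $\delta$ we have $\mathbf S\succ\mathbf 0$. ∎
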